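# Streaming over k-Systems When the Output Comes from One of ℓ Solutions

Claude

*Autonomous unpublished manuscript*

Throughout, $f$ is a non-negative submodular function with $f(\emptyset)=0$, not necessarily monotone. The constraint $(\mathcal N,\mathcal I)$ is a $k$-system for a real $k\ge1$: any two bases of a set differ in size by a factor of at most $k$. Its rank is at most a known integer $\rho$. We write $O$ for an optimal set, and ratios are at least $1$.

**Question.** The multi-solution algorithms in the notes [1] grow $\ell$ feasible candidates, accept elements with some probability $p$, and return the best candidate. Offline, their ratio is $O(k)$ for suitable parameters and depends only on $k$ and $\ell/p$, so coins and candidates are interchangeable (see also [2, 3]). The streaming Algorithm 6 of [1] has ratio $O(k\log\rho)$ instead. Is the $\log\rho$ forced by taking the output from a single candidate? And are coins and candidates still interchangeable in a stream?

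**Definition.** Elements arrive once, in adversarial order, and $f$ and $\mathcal I$ can be queried on sets of elements that have arrived. An *$\ell$-solution algorithm* holds $S_1,\dots,S_\ell\in\mathcal I$, initially empty. When $e$ arrives, it replaces each $S_i$ by an independent subset of $S_i+e$, so evictions are free. At the end it outputs a subset of one $S_i$. In the variant *with copying*, the new $S_i$ may be an independent subset of $S_j+e$ for any $j$. The input does not depend on the algorithm's coins.

**Results.** The answers are yes and no, respectively.

| | Upper bound, any $f$ | Lower bound, linear $f$, any $k>1$ |
|---|---|---|
| Randomized | $O(k\log 2\rho)$ with one solution | $\Omega\big((k-1)\log\frac{\rho}{1+\ln\ell}\big)$ when $\frac{\rho}{1+\ln \ell}$ is large in terms of $k$, even with copying |
| Deterministic | $O(k\ell\,\rho^{1/(\ell+1)})$ | $\Omega\big(\min\{k-1,1\}\,\rho^{1/(\ell+1)}/(\ell\log^3 2\rho)\big)$, without copying |

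For $k\ge2$ and large $\rho$, one randomized solution is therefore as good as $\exp(\sqrt\rho)$ of them, up to an absolute constant. Any fixed number of deterministic solutions, without copying, is polynomially worse. The lower bounds put no limit on time or memory.

**Earlier work.** The case $\ell=1$ is online maximization with preemption [4], except for the final choice of a subset. Parallel solutions and copying were studied for independent sets in graphs in [5]. For an intersection of $k$ matroids, one solution achieves $O(k)$ [6, 7], and for linear $f$ on a matroid it achieves $1$. Our bounds show that such rank-free guarantees already fail for $(1+\varepsilon)$-systems.

For general $k$-systems, Haba et al. [8] obtain $O(k^2\log k)$ by *merging* their candidates after the stream. By Proposition 2, a rank-free ratio without merging needs $\exp(\Omega(\rho))$ candidates. The lower bounds we know of depend on $k$ alone. They include those for preemptive matroid intersection [9, 10] and the $\Omega(k^2)$ bound for semi-streaming algorithms on $k$-systems that store elements explicitly [11].

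We use two standard facts.

- **(F1)** If $S,Q\in\mathcal I$ and $S+e\notin\mathcal I$ for all $e\in Q\setminus S$, then $|Q|\le k|S|$, because $S$ is a base of $S\cup Q$.
- **(F2)** Order a set $P$, and let the *prefix weight* $w(o)$ be the marginal value of $o\in P$ with respect to its predecessors. Then $w(P)=f(P)$, and $w(A)\le f(A)$ for all $A\subseteq P$.

Our algorithms ignore elements with $\{e\}\notin\mathcal I$ or $f(e)=0$. This does not change the optimum.

## 1 Streaming + Randomized + One-Solution + k-System

**Algorithm 1:** RandomThreshold

**Input:** a stream, the bound $\rho$. **Output:** a feasible set $S$.

1. $\Lambda\leftarrow16\rho$, $\tau\leftarrow0$, $S\leftarrow\emptyset$. Draw $\theta$ uniformly from $[0,1)$.
2. **foreach** arriving element $e$ **do**
   - Let $\tau'$ be the largest number $\Lambda^{j+\theta}$, $j\in\mathbb Z$, that is at most $f(e)$.
   - **if** $\tau'>\tau$ **then** $\tau\leftarrow\tau'$, $S\leftarrow\emptyset$.
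   - **if** $S+e\in\mathcal I$ and $f(e|S)\ge\tau$ **then** add $e$ to $S$ with probability $1/2$.
3. **return** $S$.

Choosing one scale at random is the classify-and-select method [12], and the coin is the one used in [1]. Unlike Algorithm 6 of [1], this algorithm stores one set, evaluates $f$ only on feasible sets, and does not need the largest singleton value in advance.

We use Lemma 2.2 of [13]: if $h$ is non-negative and submodular, and a random set $S$ contains each element with probability at most $p$, then $\mathbb E[h(S)]\ge(1-p)h(\emptyset)$.

**Lemma 1.1.** Let $P$ be a fixed set and $v\ge0$, with $f(A)\ge v|A|$ for all $A\subseteq P$. Let $S,X$ be random sets with $S\subseteq X\subseteq S\cup P$, where $S$ contains each element with probability at most $1/2$. Then
$$\mathbb E\big[f(X)+v|P\setminus X|\big]\ge v|P|/2 .$$

**Proof.** The function $g(Y)=f(Y)+v|P\setminus Y|$ is non-negative and submodular. Put $h(Z)=\min\{g(Y):Z\subseteq Y\subseteq Z\cup P\}$. If $Y,Y'$ attain the minimum for $Z,Z'$, then $Y\cup Y'$ is admissible for $Z\cup Z'$ and $Y\cap Y'$ is admissible for $Z\cap Z'$. Hence $h$ is submodular. Since $h\ge 0$, $h(\emptyset)=v|P|$ and $g(X)\ge h(S)$, the cited lemma gives the claim. □

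**Definition.** Let $\tau$ and $S$ denote their final values. Let $w$ be the prefix weights of $O$, and put $P=\{o\in O:w(o)\ge8\tau\}$.

**Lemma 1.2.** We have $(8k+9)\,\mathbb E[f(S)\mid\theta]\ge3\tau|P|$.

**Proof.** Fix $\theta$. This fixes $\tau$, $P$ and the time of the last reset. Each $o\in P$ has $f(o)\ge\tau$, so it is tested after that reset. Let
$$X=S\cup\{o\in P\setminus S:f(o|S)<\tau\}.$$
Then $f(X)\le f(S)+\tau|P|$.

By submodularity, an element of $P\setminus X$ had marginal value at least $\tau$ on arrival. So it failed the independence test or lost its coin flip. By (F1), at most $k|S|$ elements are of the first kind. The expected number of the second kind is at most $\mathbb E|S|$, because the coin is fair. Since $\tau|S|\le f(S)$, Lemma 1.1 with $v=8\tau$ gives
$$4\tau|P|\le\mathbb E[f(S)]+\tau|P|+8(k+1)\,\mathbb E[f(S)].\qquad\square$$

**Proposition 1.** Algorithm 1 has ratio at most $48(k+1)\ln(16\rho)$ in expectation.

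**Proof.** Let $M\le f(O)$ be the largest singleton value. The final threshold has density $1/(\tau\ln\Lambda)$ on $(M/\Lambda,M]$. As $w(o)\le M$,
$$\mathbb E\big[\tau|P|\big]\ge\frac1{\ln\Lambda}\sum_{o\in O}\Big(\frac{w(o)}8-\frac M\Lambda\Big)\ge\frac{f(O)}{16\ln\Lambda}.$$
Now apply Lemma 1.2 and $\frac{16}3(8k+9)\le48(k+1)$. □

## 2 Lower Bound + Randomized + Multi-Solution + k-System

Feasibility will require a witness string that agrees with the revealed part of a hidden random string. Each new symbol refutes the witnesses of all current candidates. A candidate that keeps accepting elements must therefore make its old elements fit many different witnesses, and only sets of small weight can do that. Gradually revealing a hidden index is familiar from lower bounds for online set cover [14]. The difficulty here is to remain inside a $k$-system.

**Definition.** Fix $k>1$ and put $\kappa=k-1$. A set $B\in\mathcal I$ *blocks* $x$ if $B+x\notin\mathcal I$. An independence system is *sparse* if every $B\in\mathcal I$ blocks at most $\kappa|B|$ elements. Every base $B$ of a set $X$ then satisfies $|X|\le k|B|$, so a sparse system is a $k$-system. Let
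$$b=1+\lceil2/\kappa\rceil,\qquad\Delta=\max\{1,\lfloor\kappa/432\rfloor\}.$$
Then $\Delta/(b-1)\le\kappa/2$ and $b/\Delta\le1728/\kappa$. If $\Delta>1$, then $b=2$.

Put $z=1+\ln\ell$ and $L=\lfloor\log_{256}(\rho/z)\rfloor$. In this section $L$ is assumed large in terms of $k$. Let $m$ be the largest multiple of $b\Delta8^L$ with $2^Lm\le\rho$. Then $m\ge64^Lz$.

The stream consists of *classes* $\mathcal N_1,\dots,\mathcal N_L$, in this order. Class $j$ has $n_j=2^{L-j}m$ elements, each of weight $1/n_j$, and $f$ is the total weight. There are $n<2^Lm\le\rho$ elements in all. Cut the stream into $T<16^L$ *rounds* of $m/8^L$ consecutive elements. Each round lies in one class. The *allowance* of class $j$ is
$$s_j=\frac{8n_j}{b\kappa}\ge1 .$$

A *layout* partitions every class into *cells*, and every cell into $b$ *groups* of $\Delta$ elements. A set *fills* a cell if it meets all $b$ of its groups.

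**Lemma 2.1.** Let $J\subseteq\mathcal N_1\cup\dots\cup\mathcal N_j$ with $f(J)>18b/\Delta$. In a uniformly random layout, the probability that $J$ fills at most $s_j$ cells is at most $\exp(-s_j/4)$.

**Proof.** For $d\ge0$ put
$$x_d=3\Big(\frac{16\Delta}{2^d\kappa}\Big)^{1/(b+1)}.$$
We have $16\Delta/\kappa\le8(b-1)\le2^{b+1}$, so $x_0\le6$. Using $1-2^{-y}\ge y/2$ on $[0,1]$, we get $\sum_dx_d\le12(b+1)\le18b$. Hence some $i\le j$ satisfies
$$|J\cap\mathcal N_i|>xn_i/\Delta,\qquad\text{where }x=x_{j-i}.$$
Moreover $x\le1$. For $\Delta=1$ this follows from the last display. For $\Delta>1$ we have $x\le3(16/432)^{1/3}=1$.

Generate the first $r=\lfloor xn_i/(2b\Delta)\rfloor$ cells of $\mathcal N_i$ group by group. In each group, draw elements one at a time without replacement. Stop at the first element of $J$, leaving the remaining places to be filled later.

This uses at most $br\le xn_i/(2\Delta)$ elements of $J$. So, whatever the past, each draw lies in $J$ with probability at least $x/(2\Delta)$, and each group meets $J$ with probability at least $1-\exp(-x/2)\ge x/3$. The number of filled cells therefore dominates a binomial variable with mean
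$$r\Big(\frac x3\Big)^b\ge\frac{3n_i}{2b\Delta}\Big(\frac x3\Big)^{b+1}-1=3s_j-1\ge2s_j .$$
A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$, which finishes the proof. □

Let $\Sigma$ be an alphabet of size $32^L\ell$, and let $q=4^L$.

**Lemma 2.2.** One can assign a layout to each string $\omega\in\Sigma^T$ so that the following holds, where $\phi_\omega(J)$ is the number of cells that $J$ fills in the layout of $\omega$. For every $j$ and every $J\subseteq\mathcal N_1\cup\dots\cup\mathcal N_j$, if $\phi_\omega(J)\le s_j$ for $q$ distinct strings $\omega$, then $f(J)\le18b/\Delta$.

**Proof.** Choose the layouts independently and uniformly. By Lemma 2.1 and a union bound, the failure probability is at most $L\,2^n|\Sigma|^{Tq}\exp(-qs_L/4)$. We have
$$\ln(L2^n)\le2n\le2qm\,2^{-L},\qquad T\ln|\Sigma|\le5Lz\,16^L\le5Lm\,4^{-L}.$$
The logarithm of the bound is thus at most
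$$qm\Big(2^{1-L}+5L\,4^{-L}-\frac2{b\kappa}\Big),$$
which is negative for large $L$. □

**Definition.** Fix such an assignment, and let $\sigma\in\Sigma^T$. Consider a non-empty set $I$ whose last element lies in round $t$ and class $j$. A *witness* for $I$ is a string $\omega\in\Sigma^T$ with
$$(\omega_1,\dots,\omega_t)=(\sigma_1,\dots,\sigma_t)\qquad\text{and}\qquad\phi_\omega(I)\le s_j .$$
Let $\mathcal I_\sigma$ consist of $\emptyset$ and all sets that have a witness.

**Lemma 2.3.** For every $\sigma$, the family $\mathcal I_\sigma$ is a sparse independence system, and its optimum is at least $L/2$.

**Proof.** Allowances decrease along the stream, so a witness for a set is a witness for each of its non-empty subsets. Singletons fill no cell, so $\emptyset$ blocks nothing.

Now let $B\ne\emptyset$ have last round $t$ and witness $\omega$. Suppose that $B$ blocks $x$.

(1) *The element $x$ lies in a round at most $t$.* Then $\phi_\omega(B+x)>\phi_\omega(B)$. So $x$ lies in the only group that $B$ misses in some cell of the layout of $\omega$. There are at most $|B|/(b-1)$ such cells. This accounts for at most $\Delta|B|/(b-1)\le\kappa|B|/2$ elements.

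(2) *The element $x$ lies in a later round, in class $j$.* Since $\sigma$ is not a witness for $B+x$,
$$s_j<\phi_\sigma(B+x)\le2|B|/b,$$
which means $2n_j<\kappa|B|/2$. Take the smallest $j$ that occurs in this case. The classes from $j$ onward contain fewer than $2n_j$ elements, so this case also accounts for at most $\kappa|B|/2$ elements.

Finally, delete one group from each cell of the layout of $\sigma$. What remains has witness $\sigma$ and weight $(1-1/b)L\ge L/2$. □

**Proposition 2.** There is an absolute constant $c>0$, and for each $k>1$ a constant $C_k$, with the following property. If $\rho/(1+\ln\ell)\ge C_k$, then every randomized $\ell$-solution algorithm, even with copying, has ratio at least
$$c\,(k-1)\ln\frac\rho{1+\ln\ell}$$
for linear objectives on $k$-systems of rank at most $\rho$.

**Proof.** Choose $\sigma$ uniformly and fix the algorithm's coins. The restriction of $\mathcal I_\sigma$ to the first $t$ rounds depends only on $\sigma_1,\dots,\sigma_t$. So do the candidates at the end of round $t$.

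For each such candidate that contains an element of round $t$, *mark* its lexicographically first witness. The marked strings also depend only on $\sigma_1,\dots,\sigma_t$. Let $\mathcal E$ be the event that, for all $t<T$, no string marked in round $t$ has $\sigma_{t+1}$ in position $t+1$. Then
$$\Pr[\text{not }\mathcal E]\le T\ell/|\Sigma|\le2^{-L}.$$

Assume $\mathcal E$, and let $I$ be the output. Any $q$ rounds have total weight at most $q/8^L=2^{-L}$. So if $I$ meets fewer than $q$ rounds, then $f(I)\le2^{-L}$.

Otherwise let $t_1<\dots<t_q$ be the last $q$ rounds that $I$ meets. Let $J$ be the part of $I$ in rounds up to $t_1$, and let $j$ be the class of round $t_1$. Trace the output candidate backwards through its updates and copies. An element can enter only on arrival, so the ancestor at the end of round $t_a$ contains $J$ and an element of round $t_a$. Its marked witness $\omega^a$ therefore satisfies $\phi_{\omega^a}(J)\le s_j$.

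If $a<a'$, then $\omega^a$ disagrees with $\sigma$ in position $t_a+1$, while $\omega^{a'}$ agrees with $\sigma$ there. So the $q$ witnesses are distinct. Lemma 2.2 gives $f(J)\le18b/\Delta$, and hence $f(I)\le18b/\Delta+2^{-L}$.

Since $f(I)\le L$ always,
$$\mathbb E[f(I)]\le18b/\Delta+(L+1)2^{-L}\le19b/\Delta .$$
The same bound holds after averaging over the coins, and hence for some fixed $\sigma$. By Lemma 2.3, the ratio on that instance is at least $L\Delta/(38b)=\Omega(\kappa L)$. □

For $k\ge2$, $1\le\ell\le\exp(\sqrt\rho)$ and $\rho$ large in terms of $k$, Propositions 1 and 2 show that the optimal randomized ratio is $\Theta(k\log\rho)$, with absolute constants. In particular, the order of the bound in Section 6 of [1] cannot be improved by algorithms of that form.

## 3 Streaming + Deterministic + Multi-Solution + k-System

**Algorithm 2:** DoublingThresholds

**Input:** a stream, the bound $\rho$, the number $\ell$. **Output:** a feasible set $K$.

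At all times, write $V=f(K)$ and $\tau_i=V/R^i$, where $R=\rho^{1/(\ell+1)}$. The candidates are $S_h=A_h\cup B_h\cup K$ and $S_i=A_i\cup B_i$ for $i\ne h$.

1. $K\leftarrow\emptyset$, $h\leftarrow1$, and $A_i,B_i\leftarrow\emptyset$ for $i\in[\ell]$.
2. **foreach** arriving element $e$ **do**
   - **if** $f(e)\ge2V$ **then** set $K\leftarrow\{e\}$ and $h\leftarrow1$, empty all $A_i,B_i$, and go to the next element.
   - **foreach** $i$ with $S_i+e\in\mathcal I$ **do** add $e$ to $A_i$ if $f(e|A_i)\ge\tau_i$. Failing that, add it to $B_i$ if $f(e|B_i)\ge\tau_i$.
   - **if** $f(X)\ge2V$ for some $j$ and $X\in\{A_j,B_j\}$ **then** set $K\leftarrow X$ and $h\leftarrow j$, and empty all $A_i,B_i$.
3. **return** $K$.

Each new $S_i$ is an independent subset of the old $S_i+e$, so this is an $\ell$-solution algorithm. Two disjoint sets are a standard remedy for non-monotonicity [15, 16]. Here they share one candidate.

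**Definition.** A *phase* is a maximal run of consecutive elements that leave $K$ unchanged. The first element changes $K$, so $V>0$ in every phase.

**Lemma 3.1.** Let $O'$ be the part of $O$ that arrives in a phase with value $V$. Then $f(O')\le40k\ell RV$.

**Proof.** Consider the sets at the end of the phase. We have $\tau_i|A_i|\le f(A_i)<2V$, so $|A_i|<2R^i$, and likewise for $B_i$. The same bound held just before the current $K$ was formed, so $|K|\le2R^h+1$. Hence $|S_i|\le7R^i$ for all $i$.

Let $w$ be the prefix weights of $O'$. They satisfy $w(o)\le f(o)<2V$. Elements with $w(o)\le4\tau_\ell$ contribute at most $4\rho\tau_\ell=4RV$. Every other element lies in one of the sets
$$O_i=\{o\in O':4\tau_i<w(o)\le4\tau_{i-1}\},\qquad i\in[\ell].$$

Let $Q$ consist of the elements $o\in O_i$ with $o\in S_i$ or $S_i+o\notin\mathcal I$. By (F1),
$$w(Q)\le7kR^i\cdot4\tau_{i-1}=28kRV .$$
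Each element of $U=O_i\setminus Q$ passed the independence test and failed both value tests. Since $A_i\cap B_i=\emptyset$, submodularity and non-negativity give
$$w(U)\le f(U)\le f(U\cup A_i)+f(U\cup B_i)\le4V+2\tau_i|U|\le4V+w(U)/2 .$$
So $w(U)\le8V$. In total, $f(O')\le\ell(28kR+8)V+4RV\le40k\ell RV$. □

**Proposition 3.** Algorithm 2 has ratio at most $82k\ell\rho^{1/(\ell+1)}$.

**Proof.** Each change of $K$ at least doubles $V$, so the successive values of $V$ sum to at most twice the final $f(K)$. An element that changes $K$ has singleton value at most the new $V$. By subadditivity and Lemma 3.1,
$$f(O)\le2(40k\ell R+1)f(K).\qquad\square$$

Taking $\ell=\lceil\ln2\rho\rceil$ gives a deterministic ratio of $O(k\log2\rho)$. For monotone $f$ one may return $S_h$ itself, so no final trimming is needed.

## 4 Lower Bound + Deterministic + Multi-Solution + k-System

Every $2$-system is a $k$-system for $k\ge2$, so we assume $0<\kappa=k-1\le1$. The adversary waits until a candidate holds many elements and then *locks* it. While the lock lasts, each further acceptance costs that candidate a fraction of those elements. The adversary then recurses against the other candidates on a scale $R$ times smaller. Put
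$$R=\rho^{1/(\ell+1)},\quad\lambda=\log_2(4\rho),\quad\varepsilon=\frac\kappa{12\ell\lambda},\quad\mu_i=R^{\ell+1-i},\quad n_i=\Big\lceil\frac{2\lambda\mu_i}\varepsilon\Big\rceil\qquad(0\le i\le\ell).$$

**Algorithm 3:** Stage$(i)$

The *own elements* of a call are those that it offers itself. The *$a$-tier* of an element is the number of locks $(a,P)$ made so far whose set $P$ contains it.

1. $t\leftarrow0$.
2. **while true do**
   - **if** an unlocked candidate $S_a$ contains a set $P$ of $n_{i+1}$ own elements with equal $a$-tiers **then** make the lock $(a,P)$ on $S_a$ and call Stage$(i+1)$. As soon as $|S_a\cap P|\le|P|/2$, abort that call and its descendants, and release $(a,P)$ and all locks that they made.
   - **else** offer a new element $e$ of weight $(1+1/\mu_i)^t$ and set $t\leftarrow t+1$. For each lock $(a,P)$ in force, $e$ comes with the *constraint* $(e,Q)$, where $Q=S_a\cap P$ just before $e$ arrives.

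**Definition.** The adversary runs Stage$(0)$ and ends the stream as soon as the total weight $W$ reaches $\rho$. The objective $f$ is the total weight. A set $I$ is independent if every constraint $(e,Q)$ satisfies
$$e\in I\ \Longrightarrow\ |I\cap Q|\le(1-\varepsilon)|Q| .$$

This family is closed under subsets. A new constraint affects only sets that contain the new element, so earlier oracle answers remain valid. Against a deterministic algorithm, the process therefore defines one fixed input.

Each call begins by offering an element, and all weights are at least $1$. So the process ends after at most $\rho$ elements. A call of Stage$(i)$ is a *stage of depth $i$*. Exactly $i$ candidates are locked whenever it acts, so the depth never exceeds $\ell$. Let $c(G)$ and $W(G)$ be the number and total weight of the own elements of a stage $G$.

**Lemma 4.1.** Let $G$ be a stage of depth $i$.

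1. $c(G)\le\lambda\mu_i$.
2. If $i<\ell$, then $G$ makes at most $2c(G)/n_{i+1}$ locks on each candidate. All tiers are at most $\lambda-1$.
3. $G$ and its descendants offer at most $2\lambda\mu_i\le\varepsilon n_i$ elements.

**Proof.** (1) The first $c(G)-1$ own elements have total weight $\mu_i\big((1+1/\mu_i)^{c(G)-1}-1\big)<\rho$. Since $\mu_i\ge1$ and $(1+1/\mu_i)^{\mu_i}\ge2$, we get $c(G)-1\le\mu_i\log_2(2\rho)$.

(2) Fix $a$, and let $y_r$ count the locks $(a,P)$ that $G$ makes from elements of $a$-tier $r$. For fixed $r$ these sets $P$ are disjoint, so $y_0\le c(G)/n_{i+1}$.

The stage $G$ resumes only after $S_a$ has lost at least half of $P$, and lost elements never return to $S_a$. Hence $y_{r+1}\le y_r/2$. Summing gives the bound on the number of locks. Also $y_r=0$ for $r>\log_2\rho$, which gives the bound on tiers.

(3) We use downward induction on $i$. The case $i=\ell$ follows from (1). For $i<\ell$, the count is at most
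$$c(G)+\frac{2\ell\,c(G)}{n_{i+1}}\cdot\varepsilon n_{i+1}\le2c(G)\le2\lambda\mu_i .\qquad\square$$

**Lemma 4.2.** The resulting independence system is sparse, and its optimum is at least $W/2$.

**Proof.** Let $B$ be independent and block $x$. Then $B+x$ violates a constraint $(e,Q)$ of some lock $(a,P)$, and we charge $x$ to that lock. Either $x=e$ or $x\in Q\setminus B$. In both cases
$$|Q\setminus B|<\varepsilon|Q|+1\le2\varepsilon|P| .$$
The lock was in force when $e$ arrived, so $|Q|>|P|/2$. As $\varepsilon\le1/8$, it follows that $|B\cap P|\ge|P|/4$.

Now fix a charged lock. By Lemma 4.1(3), at most $\varepsilon|P|$ of its charges have $x=e$. Its constraint sets $Q$ form a decreasing chain, so all its other charges lie in $Q\setminus B$ for the largest $Q$ involved. The lock thus receives at most
$$3\varepsilon|P|\le12\varepsilon|B\cap P|$$
charges. By Lemma 4.1(2), each element lies in the sets of at most $\ell\lambda$ locks. So $B$ blocks at most $12\varepsilon\ell\lambda|B|=\kappa|B|$ elements.

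Finally, run the greedy algorithm in order of decreasing weight. On each prefix $X$ of that order it selects a base of $X$, which has at least $|X|/k\ge|X|/2$ elements. Its weight is therefore at least $W/2$. □

**Lemma 4.3.** At the end, every candidate satisfies $f(S_a)\le9\lambda^2W/(\varepsilon R)$.

**Proof.** Let $G$ be a stage of depth $i$. We bound the number of its own elements in the final $S_a$.

(1) *$S_a$ is locked when $G$ starts.* That lock $(a,P)$ stays in force throughout $G$. Every acceptance multiplies $|S_a\cap P|$ by at most $1-\varepsilon$, and the lock ends once this number has halved. So $S_a$ accepts at most $1+(\ln2)/\varepsilon\le1/\varepsilon$ own elements of $G$.

(2) *$S_a$ is unlocked when $G$ starts.* Just before the last offer of $G$, it holds fewer than $n_{i+1}$ own elements in each of at most $\lambda$ tiers. So it ends with at most $\lambda n_{i+1}\le3\lambda^2\mu_{i+1}/\varepsilon$ of them.

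Since $\mu_i\ge R$, the number is at most $3\lambda^2\mu_i/(\varepsilon R)$ in both cases. Each own element has weight at most $(1+1/\mu_i)^{c(G)}=1+W(G)/\mu_i$. Writing $\mu(G)=\mu_i$ and summing over all stages gives
$$f(S_a)\le\frac{3\lambda^2}{\varepsilon R}\sum_G\big(\mu(G)+W(G)\big).$$

The terms $W(G)$ sum to $W$. The first stage has $\mu(G)=\rho$. By Lemma 4.1(2), the children of a stage $G$ of depth $i$ contribute at most $2\ell c(G)\mu_{i+1}/n_{i+1}\le c(G)$ to the sum of the $\mu$'s. Hence $\sum_G\mu(G)\le2\rho\le2W$, and the lemma follows. □

**Proposition 4.** For all $k>1$ and $\ell,\rho\ge1$, every deterministic $\ell$-solution algorithm without copying has ratio at least
$$\frac{\min\{k-1,1\}}{216\,\ell\,\log_2^3(4\rho)}\;\rho^{1/(\ell+1)}$$
for linear objectives on $k$-systems of rank at most $\rho$.

**Proof.** By Lemmas 4.2 and 4.3, the ratio is at least $\varepsilon R/(18\lambda^2)$. Substituting $\varepsilon$ gives the bound. □

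It remains to compare the two resources. For fixed $k>1$ and fixed $\ell$, Propositions 3 and 4 give the deterministic ratio $\rho^{1/(\ell+1)+o(1)}$. For fixed $k>1$, they also show that a polylogarithmic deterministic ratio needs $\Omega(\log\rho/\log\log\rho)$ solutions, and that this order suffices. With coins, one solution reaches $O(k\log2\rho)$.

We leave open the logarithmic factors and the dependence on $k$ in the deterministic bound, and whether copying helps deterministic algorithms.

## References

[1] *Proof Notes* (the source manuscript).

[2] K. Han, S. Cui, T. Zhu, J. Tang, B. Wu, H. Huang. The power of randomization: efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116.

[3] M. Feldman, C. Harshaw, A. Karbasi. How do you want your greedy: simultaneous or repeated? JMLR, 2023.

[4] N. Buchbinder, M. Feldman, R. Schwartz. Online submodular maximization with preemption. arXiv:1501.05801.

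[5] M. Halldórsson, K. Iwama, S. Miyazaki, S. Taketomi. Online independent sets. Theoretical Computer Science, 2002.

[6] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. Mathematical Programming, 2015.

[7] M. Feldman, A. Karbasi, E. Kazemi. Do less, get more: streaming submodular maximization with subsampling. NeurIPS 2018.

[8] R. Haba, E. Kazemi, M. Feldman, A. Karbasi. Streaming submodular maximization under a k-set system constraint. arXiv:2002.03352.

[9] B. V. Ashwinkumar. Buyback problem: approximate matroid intersection with cancellation costs. arXiv:1009.5037.

[10] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. Submodular maximization subject to matroid intersection on the fly. arXiv:2204.05154.

[11] N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296.

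[12] B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. SODA 1994.

[13] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[14] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. SIAM Journal on Computing, 2009.

[15] A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. WINE 2010.

[16] K. Han, Z. Cao, S. Cui, B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. NeurIPS 2020.
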